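\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Optimal 2-Party Contention Resolution by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{2-party Contention Resolution}, two identical devices start together, and each must obtain one time slot in which it alone uses a shared channel. In an \emph{acknowledgement-based} protocol, a device observes nothing but the outcomes of its own attempts. Wang found optimal protocols of this kind for the expected average, earliest and latest success time. Their costs are as follows.
\begin{itemize}
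\item[{\sc avg}.] $\sqrt{3/2}+3/2\approx 2.72474$.
\item[{\sc min}.] $2$.
\item[{\sc max}.] $1/\gamma\approx 3.33641$, where $\gamma$ is the smallest root of $3t^3-12t^2+10t-2$.
\end{itemize}
We give a short, self-contained proof that these protocols are optimal among all acknowledgement-based policies. Cutting an execution at its collisions reduces each case to one inequality about two i.i.d.\ positive integers, which we prove by completing squares. The argument needs no compactness, first-order conditions, search over protocol lengths or computer algebra. It also shows that each optimal policy is unique, apart from its behavior on histories of probability zero.
\end{abstract}

\section{Introduction}\label{sect:intro}

A contention resolution protocol lets devices share a channel without a coordinator. We study two devices in the model of Wang~\cite{Wang}, which makes four assumptions.
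\begin{description}
\item[Discrete Time.] Both devices start in the same slot. Each has one message, and leaves once that message is delivered.
\item[Feedback.] In each slot a device either transmits or idles. A transmitting device is told whether it succeeded. An idle device is told nothing.
\item[Noiseless Operation.] A transmission fails exactly when the other device transmits in the same slot. This event is a \emph{collision}.
\item[Anonymity.] The devices follow the same rule, using independent private randomness.
\end{description}
The aim is to minimize the expectation of the average ({\sc avg}), the smaller ({\sc min}) or the larger ({\sc max}) of the two delivery times.

\subsection{Prior Work}

Most results on contention resolution are asymptotic in the number of devices; see the survey~\cite{Survey}. For two selfish devices, Christodoulou et al.~\cite{CGNRS} gave an acknowledgement-based equilibrium that restarts after every collision and has expected latency $3$. The exact optima for two cooperating devices are due to Wang~\cite{Wang}, who regards the {\sc min} case as folklore. We know of no other proof for {\sc avg} or {\sc max}.

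Wang's proof has four stages. A compactness argument shows that an optimal policy exists. That policy is then modified to restart after collisions, which makes its cost a ratio of two infinite series. Next, setting partial derivatives to zero gives a recurrence, whose solutions form a family of candidates indexed by their length. Finally the candidates are compared. For {\sc avg}, four lengths are optimized separately and the rest are excluded by a further argument. For {\sc max}, a calculation with complex characteristic roots leaves two systems of equations, which are solved by computer algebra.

\subsection{New Results}

Our contribution is a simpler proof of Wang's main result. To state that result, consider the following protocol.
\begin{center}
\framebox{\begin{minipage}{6in}
{\bf Three-Step$(a,b)$:} In three consecutive slots, transmit with probabilities $a$, $b$ and $1$. A success ends the protocol at once. A collision restarts it from the beginning in the next slot.
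\end{minipage}}
\end{center}
The polynomial $P(t)=3t^3-12t^2+10t-2$ is increasing on $(-\infty,1/3]$, and $P(1/4)<0<P(1/3)$. So its smallest real root $\gamma\approx0.299723$ is also its only root in $(1/4,1/3)$.

\begin{theorem}\label{thm:main}
For two devices, the following protocols have the least expected cost among all policies in the model above.
\begin{itemize}
\item[{\sc avg}.] Three-Step$\bigl(\frac{4-\sqrt6}{3},\frac{1+\sqrt6}{5}\bigr)$, with cost $\sqrt{3/2}+3/2$.
\item[{\sc min}.] Transmitting with probability $1/2$ in every slot until success, with cost $2$.
\item[{\sc max}.] Three-Step$(\alpha,\beta)$, where $\alpha=\frac{3\gamma}{2-\gamma}$ and $\beta=\frac{3\gamma(1-\gamma)}{2-4\gamma}$, with cost $1/\gamma$.
\end{itemize}
In each case, every optimal policy agrees with the stated protocol on all histories that occur with positive probability.
\end{theorem}

The protocols and their costs are Wang's. Uniqueness is addressed in~\cite{Wang} only for {\sc min}, among policies that restart. There $\alpha\approx0.528837$ and $\beta\approx0.785997$ are specified as roots of two further cubics; Appendix~\ref{app:constants} checks that they are the same numbers.

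We bound the cost of an arbitrary policy directly, so the existence of an optimum and its restart property become consequences of the proof. (Wang proves these two auxiliary facts for wider classes of objectives, and the first for any number of devices. We neither use nor reprove those general forms.) The largest saving is for {\sc max}. We discard all but the first few terms of two infinite series, and what remains is a quadratic in three variables whose minimum can be read off from one identity.

Several ingredients are borrowed. Wang observed that a collision leaves the devices with equal histories and that their next transmission times are i.i.d., and our calculation for {\sc min} is essentially the one in~\cite{Wang}. Studying $A-cB$ in place of a ratio $A/B$ is the standard device of fractional programming~\cite{Jagannathan,Dinkelbach}, and summing over rounds is the usual argument for Wald's identity. Truncated tail sums and positive semidefinite quadratic forms were used by Weber~\cite{Weber} to prove optimality in symmetric rendezvous. No result from these papers is assumed below.

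\paragraph{Organization.}
Section~\ref{sect:model} fixes notation. Section~\ref{sect:two} reduces Theorem~\ref{thm:main} to three inequalities (Lemma~\ref{lem:rounds}) and proves them (Lemmas~\ref{lem:avg}--\ref{lem:max}). The Appendix only translates our answer into the notation of~\cite{Wang}.

\section{Problem Formulation}\label{sect:model}

Number the slots $1,2,\ldots$. In each slot a device records $0$ if it idled, $1$ if it succeeded and $2_+$ if it collided. Its \emph{history} is the word recorded so far. A \emph{policy} is any function $f:\{0,1,2_+\}^*\to[0,1]$ that vanishes on words containing a $1$. A device with history $h$ transmits with probability $f(h)$, using fresh private randomness.

Let $X_i$ be the slot in which device $i$ succeeds, with $X_i=\infty$ if it never does. The \emph{cost} of a policy is $\E\,T(X_1,X_2)$, where $T(x,y)$ is one of $(x+y)/2$, $\min(x,y)$ and $\max(x,y)$. All three satisfy
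\begin{equation}\label{eq:shift}
T(t+x,t+y)=T(t,t)+T(x,y).
\end{equation}

\section{Contention Resolution in Rounds}\label{sect:two}

A \emph{round} begins at the start of the execution and after every collision. At such a moment nobody has succeeded, so each past slot was either a collision or idle for both devices. The devices therefore have the same history $h$. Say that device $i$ has \emph{waiting time} $S_i=k$ if it next transmits in the $k$th slot of the round, and $S_i=\infty$ if it never transmits again. An idle device learns nothing, so given $h$, the variables $S_1,S_2$ are i.i.d., with
\[
\PP_h(S_i>k)=\prod_{j=0}^{k-1}\bigl(1-f(h0^j)\bigr).
\]
Conversely, their law determines the transmission probabilities used in the round:
\begin{equation}\label{eq:hazard}
f(h0^{k-1})=\PP_h(S_1=k\mid S_1\ge k)\qquad\text{whenever }\PP_h(S_1\ge k)>0.
\end{equation}
Equal finite waiting times produce a collision and a new round. Unequal finite waiting times produce two successes.

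\begin{lemma}\label{lem:rounds}
Let $c>0$ and let $r$ be a distribution on the positive integers. Suppose that all i.i.d.\ positive integer random variables $S_1,S_2$ satisfy
\begin{equation}\label{eq:round}
\E\,T(S_1,S_2)\ \ge\ c\,\PP(S_1\ne S_2),
\end{equation}
with equality exactly when their law is $r$. Then the optimal cost is $c$. A policy attains it if and only if its waiting times have law $r$ in every round that it reaches with positive probability.
\end{lemma}

\begin{proof}
Call a policy \emph{terminating} if, almost surely, the number of rounds and all waiting times are finite. Under any other policy, there is a positive probability that the devices collide infinitely often or, by the i.i.d.\ property, that both idle forever in some round. Such a policy has infinite cost.

Fix a terminating policy, and let $\pi_h$ be the probability that some round begins with history $h$. By~\eqref{eq:shift}, $T(X_1,X_2)$ is the sum of $T(S_1,S_2)$ over all rounds. Exactly one round, the last, has $S_1\neq S_2$. Summing over the histories with $\pi_h>0$ gives
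\[
\E\,T(X_1,X_2)=\sum_h\pi_h\,\E_hT(S_1,S_2)\ \ge\ c\sum_h\pi_h\,\PP_h(S_1\ne S_2)=c.
\]
Equality holds exactly when the law is $r$ for each such $h$. Finally, the policy that uses $r$ in every round is terminating, because equality in~\eqref{eq:round} forces $\PP(S_1\ne S_2)>0$.
\end{proof}

It remains to prove~\eqref{eq:round} for each objective. From now on $S_1,S_2$ are arbitrary i.i.d.\ positive integer random variables and $q_k=\PP(S_1=k)$, so that $\PP(S_1\ne S_2)=1-\sum_kq_k^2$. Expectations may be infinite, in which case~\eqref{eq:round} is strict.

\subsection{{\sc Avg}: The Average Success Time}

Put $\delta=1-\sqrt{2/3}$, and note that $1/6<\delta<1/3$.

\begin{lemma}\label{lem:avg}
We have $2\delta\,\E S_1\ge\PP(S_1\ne S_2)$, with equality exactly when $q$ is the distribution
\[
r=\left(\tfrac13+\delta,\ \tfrac13,\ \tfrac13-\delta,\ 0,\ 0,\ \ldots\right).
\]
\end{lemma}

\begin{proof}
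The quantity $r_k+\delta k$ equals $\frac13+2\delta$ for $k\le3$. It is larger for $k\ge4$, since $\delta>1/6$. Hence
\begin{align*}
2\delta\,\E S_1+\sum_kq_k^2
&=\sum_k(q_k-r_k)^2+2\sum_kq_k(r_k+\delta k)-\sum_kr_k^2\\
&\ge\sum_k(q_k-r_k)^2+2\left(\tfrac13+2\delta\right)-\left(\tfrac13+2\delta^2\right)\\
&=\sum_k(q_k-r_k)^2+1,
\end{align*}
where the last step uses $(1-\delta)^2=2/3$. So the left side exceeds $1$ if $q\ne r$. If $q=r$, the middle step is an equality and the left side is $1$.
\end{proof}

As $\E\frac{S_1+S_2}{2}=\E S_1$, Lemma~\ref{lem:rounds} applies with $c=1/(2\delta)=\sqrt{3/2}+3/2$. By~\eqref{eq:hazard}, the transmission probabilities are $r_1=\frac{4-\sqrt6}{3}$, then $\frac{r_2}{1-r_1}=\frac{1+\sqrt6}{5}$, then $1$. This proves Theorem~\ref{thm:main} for {\sc avg}.

\subsection{{\sc Min}: The First Success Time}

\begin{lemma}\label{lem:min}
We have $\E\min(S_1,S_2)\ge2\,\PP(S_1\ne S_2)$, with equality exactly when $q_k=2^{-k}$ for all $k\ge1$.
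\end{lemma}

\begin{proof}
Since $(a+b)^2\ge4ab$,
\[
\E\min(S_1,S_2)=\sum_{k\ge1}\PP(S_1\ge k)^2\ \ge\ 4\sum_{k\ge1}\PP(S_1=k)\,\PP(S_1>k)=2\,\PP(S_1\ne S_2).
\]
Equality means that $\PP(S_1=k)=\PP(S_1>k)$ for every $k\ge1$, that is, $q_k=2^{-k}$.
\end{proof}

Lemma~\ref{lem:rounds} applies with $c=2$, and~\eqref{eq:hazard} gives transmission probability $1/2$ in every slot. This proves Theorem~\ref{thm:main} for {\sc min}.

\subsection{{\sc Max}: The Last Success Time}

Recall that $1/4<\gamma<1/3$. Clearing denominators shows that $P(\gamma)=0$ is the same as
\begin{equation}\label{eq:gamma}
\frac1{2-\gamma}+\frac1{3\gamma}=2-\gamma.
\end{equation}

\begin{lemma}\label{lem:max}
Let $x=\PP(S_1\le1)$, $y=\PP(S_1\le2)$ and $z=\PP(S_1\le3)$. We have $\gamma\,\E\max(S_1,S_2)\ge\PP(S_1\ne S_2)$, with equality exactly when
\begin{equation}\label{eq:xyz}
x=\frac{3\gamma}{2-\gamma},\qquad y=3\gamma,\qquad z=1.
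\end{equation}
\end{lemma}

\begin{proof}
Dropping nonnegative terms, all of which vanish when $z=1$, gives
\begin{align*}
\E\max(S_1,S_2)=\sum_{k\ge0}\bigl(1-\PP(S_1\le k)^2\bigr)&\ge4-x^2-y^2-z^2,\\
\sum_kq_k^2&\ge x^2+(y-x)^2+(z-y)^2.
\end{align*}
Therefore
\begin{align*}
\gamma\,\E\max(S_1,S_2)+\sum_kq_k^2
&\ge4\gamma+(2-\gamma)(x^2+y^2)+(1-\gamma)z^2-2xy-2yz\\
&=1+\frac{\bigl((2-\gamma)x-y\bigr)^2}{2-\gamma}+\frac{(y-3\gamma z)^2}{3\gamma}+(4\gamma-1)(1-z^2).
\end{align*}
In the last step the coefficients of $y^2$ agree by~\eqref{eq:gamma}, and all other coefficients agree identically. The three terms after the $1$ are nonnegative, and they all vanish exactly when~\eqref{eq:xyz} holds. In that case $z=1$, so the dropped terms vanish too.
\end{proof}

The values~\eqref{eq:xyz} satisfy $0<x<y<z=1$, so they define a distribution on $\{1,2,3\}$, and Lemma~\ref{lem:rounds} applies with $c=1/\gamma$. By~\eqref{eq:hazard}, the transmission probabilities are $x=\alpha$, then $\frac{y-x}{1-x}=\beta$, then $1$. This completes the proof of Theorem~\ref{thm:main}.

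\begin{remark}
The proof shows why the protocol has three steps. The bound $\gamma<1/3$ leaves positive probability $1-3\gamma$ for the third slot. The bound $\gamma>1/4$ makes $(4\gamma-1)(1-z^2)$ a penalty on any probability placed later.
\end{remark}

\section{Conclusion}

For two devices, and for each of {\sc avg}, {\sc min} and {\sc max}, the optimal cost is the best constant in the one-round inequality~\eqref{eq:round}, and the equality case is the optimal protocol. The reduction relies on every collision involving all the devices. With three or more, an idle device can miss a collision between the others, and the execution no longer splits into rounds with a common history. Our argument therefore does not answer Wang's question about optimal protocols for three or more devices.

\appendix
\section{Agreement with Wang's Description}\label{app:constants}

In~\cite{Wang}, the first two probabilities of the {\sc max} protocol are defined as the roots in $[0,1]$ of
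\[
A(t)=t^3+7t^2-21t+9\qquad\text{and}\qquad B(t)=4t^3-8t^2+3.
\]
Both polynomials are strictly decreasing on $[0,1]$, so it suffices to check that $A(\alpha)=B(\beta)=0$.

From $\alpha=\frac{3\gamma}{2-\gamma}$ we get $\gamma=\frac{2\alpha}{3+\alpha}$. Since $3\gamma(1-\gamma)^2-(2-3\gamma)(1-2\gamma)=P(\gamma)=0$, we also have $\beta=\frac{2-3\gamma}{2-2\gamma}$, and hence $\gamma=\frac{2-2\beta}{3-2\beta}$. Substituting and expanding gives
\[
0=(3+\alpha)^3P\!\left(\frac{2\alpha}{3+\alpha}\right)=-6A(\alpha),
\qquad
0=(3-2\beta)^3P\!\left(\frac{2-2\beta}{3-2\beta}\right)=2B(\beta).
\]

The shapes derived in Theorems~3 and~5 of the full version of~\cite{Wang} can also be read off. For {\sc avg}, the masses $r_1,r_2,r_3$ form an arithmetic progression, so $\PP(S_1>k)$ is quadratic in $k$ for $0\le k\le3$. For {\sc max}, equations~\eqref{eq:gamma} and~\eqref{eq:xyz} show that $F_k=\PP(S_1\le k)$ satisfies $F_{k+1}=(2-\gamma)F_k-F_{k-1}$ for $k=1,2$.

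\end{document}
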